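\documentclass[conference, a4paper]{IEEEtran}
\usepackage{amsthm, amsmath, amssymb, mathtools, cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Optimal Randomized Responses under an $l^1$-Norm Constraint:
A Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoshida, Yung, and Hayashi determined how much Fisher information a
randomized response can carry about the frequency of a private bit when a
weighted $l^1$-norm constraint protects that bit. Their theorem has three
cases, and their proof analyzes the extreme points of the feasible set.
We derive all three cases from the fact that a weighted harmonic mean is
homogeneous and increasing. The proof uses no convexity, no differential
calculus, and no data processing inequality, and it covers the whole range
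of parameters. Their theorem on sublinear objective functions and their
description of all optimal mechanisms follow in a few more lines.
\end{abstract}

\begin{IEEEkeywords}
randomized response, $(0,\delta)$-differential privacy, $l^1$-norm,
Fisher information, harmonic mean
\end{IEEEkeywords}

\section{Introduction}\label{S1}
Suppose that a survey is to estimate the fraction $\theta$ of a population
whose private bit equals $1$. In a randomized response scheme
\cite{Warner}, a respondent with bit $k$ reports a sample from a
distribution $p_k$ on a finite set $\Y$. A report from a random respondent
then has distribution $p_\theta=(1-\theta)p_0+\theta p_1$, and the Fisher
information $J_\theta$ of this family measures the accuracy of the survey.
Accuracy calls for $p_0$ and $p_1$ to be far apart, whereas privacy calls
for them to be close.

Yoshida, Yung, and Hayashi \cite{YYH} solved this trade-off under the
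constraint $\|(1-w)p_0-wp_1\|_1\le\delta$, which is
$(0,\delta)$-differential privacy when $w=1/2$. If $|\Y|\ge3$, one
mechanism is optimal for every $\theta$. If $|\Y|=2$, the optimal
mechanism changes at a threshold $\theta_0$. Their proof passes to an
extreme point by convexity, finds its support by a perturbation argument,
and compares it with the candidate by sublinearity. For $|\Y|=2$, it
further optimizes two rational functions and factors the difference of the
optima. Other methods were already available for $w=1/2$, but they differ
between the two alphabet sizes; see Table~\ref{T1}.

This paper gives one argument for all cases. The quantity
$1-\theta(1-\theta)J_\theta$ is a sum of weighted harmonic means
$h(p_0(y),p_1(y))$. Since $h$ is homogeneous and increasing, each term is
at least an explicit multiple of the value of $h$ at any chosen reference
point. When the reference points are taken from the candidate mechanisms,
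the privacy constraint forces the multipliers to add up to at least one.
This proves that the candidates are optimal.

\begin{table}[t]
\caption{Proofs of Theorem~\ref{main} and of its special cases}\label{T1}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
 & $w$ & $|\Y|$ & Tools\\
\hline\hline
\cite{KOV16,MV} & $1/2$ & $\ge3$ & simulation, data processing\\
\hline
\cite{HLM} & $1/2$ & $2$ & first and second derivatives\\
\hline
\cite{YYH} & all & $\ge2$ & convexity, extreme points\\
\hline
This paper & all & $\ge2$ & monotonicity\\
\hline
\end{tabular}
\end{table}

Section~\ref{S2} states the main theorem of \cite{YYH}, and
Section~\ref{S3} proves it without using any outside result.
Sections~\ref{S4} and \ref{S5}, which that proof does not need, treat the
equality case and other objective functions. Section~\ref{S6} compares the
argument with earlier ones and credits its ingredients.
Section~\ref{S7} concludes.

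\section{Optimal estimation}\label{S2}
Fix $\delta\in(0,1)$, put $a:=(1-\delta)/2$, and let $w\in[a,1-a]$. We call
a pair $(p_0,p_1)$ of distributions on $\Y=\{1,\ldots,N\}$
\textit{feasible} if $\|(1-w)p_0-wp_1\|_1\le\delta$. (No pair is feasible
for other weights, as the norm is at least $|1-2w|$.) Set
\[
\alpha:=\frac{a}{1-w}\in(0,1],\qquad \beta:=\frac{a}{w}\in(0,1].
\]
Because $|u-v|=u+v-2\min\{u,v\}$, the norm equals
$1-2\sum_y\min\{(1-w)p_0(y),wp_1(y)\}$. Hence a pair is feasible if and
only if
\begin{equation}
\sum_{y\in\Y}\min\Bigl\{\frac{p_0(y)}{\alpha},\frac{p_1(y)}{\beta}\Bigr\}
\ge1. \label{feas}
\end{equation}
For $\theta\in(0,1)$, the Fisher information is
\[
J_\theta(p_0,p_1)=\sum_{y:\,p_\theta(y)>0}
\frac{(p_1(y)-p_0(y))^2}{p_\theta(y)}.
\]
The candidate pairs are
\begin{align*}
P_1&:=\bigl([1,0],\ [\beta,1-\beta]\bigr),\\
P_2&:=\bigl([\alpha,1-\alpha],\ [1,0]\bigr),\\
P_3&:=\bigl([\alpha,1-\alpha,0],\ [\beta,0,1-\beta]\bigr),
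\end{align*}
where $P_3$ is padded with zeros if $|\Y|>3$.

\begin{theorem}[{\cite[Theorem~1]{YYH}}]\label{main}
Let $\theta\in(0,1)$ and $\theta_0:=(w-a)/\delta$. The maximum of
$J_\theta$ over the feasible pairs is as follows.

(i) If $|\Y|=2$ and $\theta\le\theta_0$, it is attained at $P_1$ and equals
\[
\frac{w-a}{\theta\{w(1-\theta)+a\theta\}}.
\]

(ii) If $|\Y|=2$ and $\theta>\theta_0$, it is attained at $P_2$ and equals
\[
\frac{1-w-a}{(1-\theta)\{a(1-\theta)+(1-w)\theta\}}.
\]

(iii) If $|\Y|\ge3$, it is attained at $P_3$ and equals
\[
\frac{1}{\theta(1-\theta)}
\Bigl(1-\frac{a}{w(1-\theta)+(1-w)\theta}\Bigr).
\]
\end{theorem}

\section{Optimization with general monotone function}\label{S3}
We first isolate the properties of the harmonic mean that the proof uses.

\begin{definition}
An overlap function is a function $h:[0,\infty)^2\to[0,\infty)$ that is
non-decreasing in each variable, vanishes on both axes, and satisfies
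$h(cx,cz)=c\,h(x,z)$ for all $c\ge0$.
\end{definition}

\begin{theorem}\label{mono}
Let $h$ be an overlap function, and put
$H(p_0,p_1):=\sum_y h(p_0(y),p_1(y))$. Every feasible pair satisfies
\[
H(p_0,p_1)\ge
\begin{dcases}
h(\alpha,\beta) & \text{for any }\Y,\\
\min\{h(1,\beta),h(\alpha,1)\} & \text{if }|\Y|=2.
\end{dcases}
\]
The pairs $P_1$, $P_2$, $P_3$ are feasible, and $H$ takes the values
$h(1,\beta)$, $h(\alpha,1)$, $h(\alpha,\beta)$ at them, respectively.
\end{theorem}
\begin{proof}
Let $s,t>0$ and $m=\min\{x/s,z/t\}$. Then $x\ge ms$ and $z\ge mt$, so
\begin{equation}
h(x,z)\ge h(ms,mt)=\min\Bigl\{\frac xs,\frac zt\Bigr\}\,h(s,t). \label{key}
\end{equation}

\noindent\textbf{Step~1.}
Apply \eqref{key} with $(s,t)=(\alpha,\beta)$ to every term of $H$. By
\eqref{feas}, the result is $H\ge h(\alpha,\beta)$.

\noindent\textbf{Step~2.}
Let $|\Y|=2$, and label the outputs so that $p_0(1)\ge p_1(1)$. Apply
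\eqref{key} with $(s,t)=(1,\beta)$ at $y=1$ and with $(s,t)=(\alpha,1)$ at
$y=2$. This gives $H\ge\lambda h(1,\beta)+\mu h(\alpha,1)$, where
\[
\lambda=\min\Bigl\{p_0(1),\frac{p_1(1)}{\beta}\Bigr\},\quad
\mu=\min\Bigl\{\frac{p_0(2)}{\alpha},p_1(2)\Bigr\}.
\]
It suffices to show $\lambda+\mu\ge1$. Now $\lambda+\mu$ is one of four
sums, and each is at least $1$:
\begin{align*}
p_0(1)+p_0(2)/\alpha&\ge1 &&\text{since }\alpha\le1,\\
p_1(1)/\beta+p_1(2)&\ge1 &&\text{since }\beta\le1,\\
p_0(1)+p_1(2)&\ge1 &&\text{since }p_0(1)\ge p_1(1),\\
p_1(1)/\beta+p_0(2)/\alpha&\ge1 &&\text{by \eqref{feas}}.
\end{align*}

\noindent\textbf{Step~3.}
For $P_1$, $P_2$, $P_3$, only $y=1$ contributes to $H$ or to \eqref{feas},
and $(p_0(1),p_1(1))$ is $(1,\beta)$, $(\alpha,1)$, $(\alpha,\beta)$,
respectively. Thus \eqref{feas} holds with equality, and $H$ has the stated
values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
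Take the weighted harmonic mean
\begin{equation}
h(x,z):=\Bigl(\frac{\theta}{x}+\frac{1-\theta}{z}\Bigr)^{-1}
=\frac{xz}{(1-\theta)x+\theta z} \label{harm}
\end{equation}
for $x,z>0$, and $h:=0$ on the axes. The first expression shows that $h$ is
an overlap function. Divide the pointwise identity
$\theta(1-\theta)(p_1-p_0)^2=p_\theta\,p_{1-\theta}-p_0p_1$ by $p_\theta$
and sum over the support of $p_\theta$, outside which $p_0=p_1=0$. We get
\begin{equation}
J_\theta=\frac{1-H}{\theta(1-\theta)}. \label{JH}
\end{equation}
So maximizing $J_\theta$ means minimizing $H$, which Theorem~\ref{mono}
does. The three values in that theorem are $H(P_i)=a/c_i$, where
\begin{align*}
c_1&=w(1-\theta)+a\theta,\\
c_2&=a(1-\theta)+(1-w)\theta,\\
c_3&=w(1-\theta)+(1-w)\theta.
\end{align*}
Since $c_1-c_2=w-a-\delta\theta=\delta(\theta_0-\theta)$, the pairs $P_1$,
$P_2$, $P_3$ are optimal in cases (i), (ii), (iii), respectively. Putting
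$H=a/c_i$ in \eqref{JH} gives the stated maxima, because
$c_1-a=(w-a)(1-\theta)$ and $c_2-a=(1-w-a)\theta$.
\end{proof}

\section{Optimal pairs and dependence on weight}\label{S4}
The equality case of Step~1 identifies all optimal pairs for $|\Y|\ge3$.
Write $T:=\{y: p_0(y)p_1(y)>0\}$.

\begin{theorem}[{\cite[Theorem~3]{YYH}}]\label{eq}
Let $|\Y|\ge3$ and $\theta\in(0,1)$. A pair of distributions is feasible
and maximizes $J_\theta$ if and only if $(1-w)p_0(y)=wp_1(y)$ for all
$y\in T$ and $(1-w)p_0(T)=wp_1(T)=a$.
\end{theorem}

In particular, an optimal pair determines the weight through $w=a/p_1(T)$.
For fixed $\delta$, no pair is therefore optimal for two different weights,
which is \cite[Corollary~1]{YYH}.

\begin{proof}[Proof of Theorem~\ref{eq}]
Let $h$ be as in \eqref{harm}, and let $m(y)$ be the summand in
\eqref{feas}, which is positive exactly on $T$. Since $h(\alpha,\beta)>0$,
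Step~1 shows that a pair is feasible and optimal if and only if
$\sum_{y\in T}m(y)=1$ and
\[
h(p_0(y),p_1(y))=h(m(y)\alpha,m(y)\beta)\qquad(y\in T).
\]
On $(0,\infty)^2$, the function $h$ is strictly increasing in each
variable. The displayed condition thus says that
$p_0(y)/\alpha=p_1(y)/\beta=m(y)$ on $T$. Multiplying both conditions by
$a$ gives the assertion.
\end{proof}

\section{Sublinear functions and optimal discrimination}\label{S5}
To handle hypothesis testing, \cite{YYH} also maximizes
$\Psi(p_0,p_1):=\sum_y\psi(p_0(y),p_1(y))$, where
$\psi:[0,\infty)^2\to\mathbb{R}$ is \textit{sublinear}, that is, positively
homogeneous and subadditive. This is another special case of
Theorem~\ref{mono}.

\begin{corollary}\label{subl}
Let $\psi$ be sublinear. If $|\Y|\ge3$, then $P_3$ maximizes $\Psi$ over
the feasible pairs \cite[Theorem~2]{YYH}. If $|\Y|=2$, then $P_1$ or $P_2$
does.
\end{corollary}
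\begin{proof}
Put $h(x,z):=x\psi(1,0)+z\psi(0,1)-\psi(x,z)$. This function is homogeneous
and vanishes on the axes. It is non-decreasing in $x$ because
$\psi(x+u,z)\le\psi(x,z)+u\psi(1,0)$ for $u\ge0$, and likewise in $z$.
Hence it is an overlap function. Since $\Psi=\psi(1,0)+\psi(0,1)-H$,
Theorem~\ref{mono} applies.
\end{proof}

For example, let $\theta_1,\theta_2\in(0,1)$ and let $f$ be convex on
$(0,\infty)$. Put $u_i:=(1-\theta_i)x+\theta_iz$ and
$\psi(x,z):=u_2f(u_1/u_2)$, with $\psi(0,0):=0$. By Jensen's inequality,
$\psi$ is sublinear, and $\Psi$ is the $f$-divergence
$D_f(p_{\theta_1}\|p_{\theta_2})$. For $|\Y|\ge3$, the pair $P_3$ therefore
maximizes all $f$-divergences at once. The optimal error exponents in
\cite[Section~V]{YYH} are derived from this fact.

\section{Related work}\label{S6}
The closest alternative to the proof in \cite{YYH} is by simulation.
Kairouz, Oh, and Viswanath \cite{KOV15,KOV16} used Blackwell's comparison
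of experiments to show that one mechanism with four outputs can simulate
every $(\epsilon,\delta)$-differentially private mechanism on a bit.
Murtagh and Vadhan \cite[Lemma~3.2]{MV} constructed the simulator
explicitly, and Ghazi and Issa \cite{GI} extended the method to an
additional total variation constraint. For $\epsilon=0$, merging two of the
four outputs gives $P_3$ with $w=1/2$. The data processing inequality for
the Fisher information then yields case (iii) for that weight, and the
method can be adapted to other weights.

Step~1 replaces both the simulator and the data processing inequality by
\eqref{key}. Moreover, no single dominating mechanism can account for cases
(i) and (ii) when $a<w<1-a$. The Fisher information of such a mechanism
would be a rational function of $\theta$ equal to the formula in (i) on
$(0,\theta_0]$, and hence on $(0,1)$. But that formula is strictly smaller
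than the one in (ii) for $\theta>\theta_0$.

For two outputs, Holohan, Leith, and Mason \cite{HLM} found the optimal
$(\epsilon,\delta)$-differentially private mechanisms. At $\epsilon=0$,
their result gives cases (i) and (ii) with $w=1/2$. They move to the
boundary of the feasible region using partial derivatives, exclude the
interiors of its edges using a second derivative, and compare the remaining
points. For the present constraint, the four linear inequalities of Step~2
take the place of this analysis. Unlike \cite{KOV16,HLM}, we do not treat
$\epsilon>0$.

Several ingredients of our proof are known. The identity \eqref{JH} goes
back at least to Hill \cite{Hill}. The sum of harmonic means is the
affinity studied by Berisha et al.\ \cite{BWHS}, whose upper bound on the
Bayes error \cite[Theorem~2]{BWHS} amounts to the inequality in case (iii)
for $\theta=w$. For $w=1/2$ and concave $h$, Step~1 is the known linear
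bound on an $f$-divergence by the total variation distance. Sason and
Verd\'u \cite{SV} discuss that bound and the general technique of comparing
divergences term by term. Inequality \eqref{key} is a standard property of
the quasi-concave functions of interpolation theory \cite{BL}. Our
contribution is the observation that \eqref{key} suffices for the whole
theorem. In particular, we do not know of an earlier occurrence of Step~2,
which gives each output its own reference point.

\section{Concluding remarks}\label{S7}
The three cases of the theorem of Yoshida, Yung, and Hayashi correspond to
the values of one harmonic mean at $(1,\beta)$, $(\alpha,1)$, and
$(\alpha,\beta)$. The threshold $\theta_0$ is where the first two values
agree. The endpoint weights $w=a$ and $w=1-a$ need no separate treatment.

The argument also shows that convexity is not the reason why these
mechanisms are optimal. For instance,
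$h(x,z)=\max\{\min\{x,2z\},\min\{2x,z\}\}$ is an overlap function with
$h(1,2)+h(2,1)=4>3=h(3,3)$. Thus $-h$ is not sublinear, yet
Theorem~\ref{mono} applies to $h$.

\end{document}
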